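\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\VC}{VC}

\title{Optimal Agnostic Boosting in Polynomial Time\\ without Unlabeled Data}
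\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agnostic booster starts from a weak learner that recovers a $\gamma$ fraction of the best correlation in a class, and must come within $\eps$ of the best error in that class. The efficient booster of Ghai and Singh does so with $\cO(d/\gamma^2\eps^2)$ labeled examples, where $d$ is the VC dimension of the base class, but it needs polynomially more unlabeled ones. The known boosters whose total sample complexity is nearly optimal take exponential time.

We give a polynomial-time booster that uses no unlabeled data. If the best error is at most $L$, it draws $\cO((L+\eps)(d/\gamma^2+\log(1/\delta))/\eps^2)$ examples, which is optimal up to a constant at every noise level. We also show that the optimal number of calls to the weak learner is $\Theta(\gamma^{-2}(1+L/\eps)^2\log(e/(L+\eps)))$. A single run of our algorithm attains this number. Its sample complexity is optimal for constant $L$, and optimal up to logarithmic factors for every $L$.
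\end{abstract}

\section{Introduction}
Boosting \cite{schapire} reduces the task of learning accurately to the task of predicting a little better than chance. Its value is computational, since a weak learner may be available when minimizing the training error is intractable. When the labels are realizable, the cost of the reduction is understood: both the optimal number of examples \cite{LR} and the optimal number of calls to the weak learner \cite{freund} are known.

The agnostic case, where the labels are arbitrary, is less settled. Write $\gamma$ for the edge of the weak learner, $d$ for the VC dimension of its base class $\cB$, and $\eps$ for the target excess error. The efficient booster of Kalai and Kanade \cite{KK} has sample complexity proportional to $(\gamma\eps)^{-4}$, which Ghai and Singh \cite{GS24} lowered to $(\gamma\eps)^{-3}$. The same authors then showed \cite{GS25} that $\cO(d/\gamma^2\eps^2)$ \emph{labeled} examples are enough, if one also has $\cO(d/\gamma^4\eps^4)$, or alternatively $\cO(\log|\cB|/\gamma^3\eps^3)$, unlabeled ones.

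A second line of work gives up efficiency. Suppose the best error in the class is at most $L$. Da Cunha, H{\o}gsgaard, Paudice and Sun \cite{CHPS} showed that $(L+\eps)d/\gamma^2\eps^2$ examples are necessary and sufficient up to logarithmic factors. Their algorithm takes exponential time, and they asked for an efficient one. The follow-up \cite{CHP} is polynomial in the sample size $n$ only when all other parameters are fixed. It makes $\cO(n^{m_0+3})$ calls, where $m_0$ is the sample size of the weak learner. \emph{Can agnostic boosting be statistically optimal and computationally efficient at once?}

We show that it can, with no unlabeled data and no logarithmic loss. Table~\ref{tab} gives the comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & Labeled & Unlabeled & Calls & Poly.\ time\\
\midrule
Main theorem of \cite{GS25} & $d/\gamma^2\eps^2$ & $d/\gamma^4\eps^4$ & $1/\gamma^2\eps^2$ & yes\\
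\cite{CHPS,CHP} & $\widetilde\cO(\omega d/\gamma^2\eps^2)$ & $0$ & exponential & no\\
Theorem~\ref{thm:main} & $\omega d/\gamma^2\eps^2$ & $0$ & $\widetilde\cO(\omega^4/\gamma^2\eps^4)$ & yes\\
Theorem~\ref{thm:single} & $\min\{1,\widetilde\cO(\omega)\}\,d/\gamma^2\eps^2$ & $0$ & $\omega^2\log(e/\omega)/\gamma^2\eps^2$ & yes\\
\midrule
Lower bounds (Section~\ref{sec:lower}) & $\omega d/\gamma^2\eps^2$ & any & $\omega^2\log(e/\omega)/\gamma^2\eps^2$ & \\
\bottomrule
\end{tabular}
\caption{Here $\omega=\min\{1,L+\eps\}$. Constants and the confidence parameter are suppressed.}
\label{tab}
\end{table}

\subsection{Overview of contributions and techniques}
{\bf Optimal sample complexity in polynomial time.} Our main result, Theorem~\ref{thm:main}, answers the question of \cite{CHPS}. In a potential-based booster, the total weight of the ensemble grows as $\eps$ shrinks, and this makes it costly to reuse data. We instead output an \emph{average} of weak hypotheses, scaled by about $1/\gamma$ and clipped to $[-1,1]$. The Rademacher complexity of such predictors does not depend on the number of rounds, so one sample serves every round. Bagging these predictors and learning a threshold then gives the sharp dependence on $L$.

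{\bf Optimal oracle complexity.} A single run, without bagging, matches or improves every bound in the main theorem of \cite{GS25} and needs no unlabeled data (Theorem~\ref{thm:single}). Starting the example weights at $\omega$ makes the number of rounds interpolate between $\log(1/\eps)/\gamma^2$ and $1/\gamma^2\eps^2$. We prove that this entire curve is optimal, however the weak hypotheses are aggregated (Theorem~\ref{thm:calls}). The hard weak learner releases evidence about each label slowly, and stops just before that evidence could change a prediction.

{\bf The slack of the weak learner.} As in \cite{GS25}, an additive slack $\eps_0$ in the weak learner adds $\eps_0/\gamma$ to our error. The inefficient boosters of \cite{CHPS,CHP} avoid this term. We show that avoiding it requires exponentially many calls.

{\bf Applications.} Our bounds improve further for simple base classes. For decision stumps, the dependence on the edge falls from $1/\gamma^2$ to about $1/\gamma$.

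\subsection{Related work}
Agnostic boosting was introduced in \cite{BLM}, and relabeling comes from \cite{KK,feldman}. Our inner loop follows Brukhim, Chen, Hazan and Moran \cite{BCHM}, who choose the weights by online optimization and clip a rescaled average. Their generalization bound grows with the number of rounds. Capped multiplicative weights are familiar from smooth boosting \cite{BHK}, and Rademacher bounds for votes from \cite{KP}.

Bagging is optimal in the realizable case \cite{larsen}. Mathiasen, Qian and Zhivotovskiy \cite{MQZ} found the optimal agnostic rate for a known VC class by orienting the Boolean cube. Hanneke and Shaeiri \cite{HS}, working on robust learning, obtained such rates from bagging, a truncated leave-one-out loss and a learned threshold. Our outer loop and the plan of its analysis are theirs, and they rest on a subset inequality from \cite{MQZ} and the martingale argument of \cite{ACSZ}. A booster cannot minimize the training error over the target class, so we prove a version for real-valued approximate minimizers, with a symmetrization step that permits ordinary bags of a fixed size.

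Our lower bound on calls extends that of Freund \cite{freund}, which is the case $L=0$. Our lower bound on samples combines a classical argument \cite{DGL} with a recent construction of da Cunha, Larsen and Zou \cite{CLZ}.

\section{Problem setting}
Let $\cD$ be an unknown distribution on $\cX\times\{\pm1\}$. For $h:\cX\to\{\pm1\}$, put
\[
\corr_\cD(h)=\E_{(x,y)\sim\cD}[yh(x)],\qquad \err(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]=\frac{1-\corr_\cD(h)}{2}.
\]
The learner competes with a class $\cH$ of binary classifiers and may be improper. Let $h^*$ minimize the error over $\cH$, and let $L^*=\err(h^*)$. We assume that the minimum is attained and that all quantities below are measurable. We use the same notion of weak learning as \cite{GS25}.

\begin{definition}[Agnostic weak learner]\label{def:wl}
Let $\gamma\in(0,1]$ and $\eps_0,\delta_0\in(0,1)$. A $\gamma$-agnostic weak learner for $\cH$, with base class $\cB\subseteq\{\pm1\}^\cX$, maps $m_0$ examples to some $W\in\cB$. If the examples are drawn independently from any distribution $\cD'$, then with probability at least $1-\delta_0$,
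\[
\corr_{\cD'}(W)\ge\gamma\sup_{h\in\cH}\corr_{\cD'}(h)-\eps_0 .
\]
\end{definition}

The booster is given $\eps,\delta\in(0,1)$ and a bound $L\ge L^*$. The choice $L=1$ is always valid. Throughout,
\[
d=\max\{1,\VC(\cB)\},\qquad u=\ln(10/\delta),
\]
and $C$ denotes a universal constant that may change between occurrences. Unless stated otherwise,
\begin{equation}\label{eq:params}
\omega=\min\{1,L+\eps\},\qquad \lambda=\frac{\eps}{100\,\omega}\le\frac1{100}.
\end{equation}

\section{The algorithm and the main result}\label{sec:main}

\paragraph{Notation.} Let $(a)_+=\max\{a,0\}$, let $\sign(0)=1$, and let $\clip$ be the projection onto $[-1,1]$. For $f:\cX\to[-1,1]$ and $z=(x,y)$, define the loss $\ell_f(z)=(1-yf(x))/2$, which is affine in $f$. Our predictors come from the class of \emph{clipped votes}
\[
\cF=\{\clip(v/\rho):v\in\conv(\cB)\},\qquad \rho=(1-2\lambda)\gamma .
\]

\paragraph{Description of the algorithm.} Algorithm~\ref{alg:inner} keeps a weight in $(0,1]$ for each example. The weight determines how faithfully the label is shown to the weak learner, and the features are never reweighted. A weight rises when the weak hypothesis errs on the example and falls otherwise. Capping the weights at one limits the influence of the examples on which $h^*$ is wrong. Algorithm~\ref{alg:outer} averages the resulting predictors over random bags, and rounds the average at a threshold chosen on held-out data.

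\begin{algorithm}[ht]
\caption{Boosting on one bag}\label{alg:inner}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} examples $(x_i,y_i)_{i\in[n]}$, a weak learner, $\lambda\in(0,1/100]$, $\omega\in(0,1]$.
\STATE Set $\eta=\lambda\gamma/4$, $T=\lceil 4\ln(e/\omega)/(\lambda\gamma)^2\rceil$, and $w_{1,i}=\omega$ for all $i$.
\FOR{$t=1$ to $T$}
\STATE Let $\cD_t$ pick $i\in[n]$ uniformly and return $(x_i,y_i)$ with probability $(1+w_{t,i})/2$, and $(x_i,-y_i)$ otherwise.
\STATE Run the weak learner on $m_0$ draws from $\cD_t$ to obtain $W_t$.
\STATE Set $w_{t+1,i}=\min\{1,\,w_{t,i}e^{\eta g_{t,i}}\}$, where $g_{t,i}=(1-\lambda)\gamma-y_iW_t(x_i)$.
\ENDFOR
\STATE \textbf{Output} $f=\clip(v/\rho)$, where $v=\frac1T\sum_{t}W_t$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Bagged agnostic boosting}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} a sampler for $\cD$, a weak learner, parameters $n,K,\lambda,\omega$.
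\STATE Draw a sample $Z$ of $3n$ examples.
\FOR{$k=1$ to $K$}
\STATE Draw $n$ examples from $Z$ without replacement, and run Algorithm~\ref{alg:inner} on them to obtain $f_k$.
\ENDFOR
\STATE Set $F=\frac1K\sum_kf_k$, and draw $n$ fresh examples.
\STATE \textbf{Output} a classifier $\overline h\in\{\sign(F-\theta):\theta\in\mathbb R\}$ with the fewest mistakes on the fresh examples.
\end{algorithmic}
\end{algorithm}

\subsection{Main result on optimal and efficient agnostic boosting}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose $L^*\le L$, and set $\omega,\lambda$ by \eqref{eq:params}. There are choices
\[
n=\cO\Big(\frac{\omega}{\eps^2}\Big(\frac d{\gamma^2}+\log\frac1\delta\Big)\Big),\qquad
K=\cO\Big(\frac{\omega^2}{\eps^2}\log\frac2{\eps\delta}\Big)
\]
for which, with probability at least $1-\delta-KT\delta_0$, the output of Algorithm~\ref{alg:outer} satisfies
\[
\err(\overline h)\le L^*+\frac{\eps_0}\gamma+\eps .
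\]
The algorithm draws $4n$ labeled examples and no unlabeled ones. It calls the weak learner $KT$ times, where $T=\cO(\omega^2\log(e/\omega)/\gamma^2\eps^2)$. Its remaining work is $\widetilde\cO(KT(n+m_0))$ arithmetic operations and evaluations of weak hypotheses.

No bound on $L^*$ need be known. For every $n$, there are parameters independent of $L^*$, with $KT$ polynomial in $n$, $1/\gamma$ and $u$, for which, with the same probability,
\[
\err(\overline h)\le L^*+\frac{\eps_0}\gamma+C\big(\sqrt{L^*\Delta}+\Delta\big),\qquad \Delta=\frac{d/\gamma^2+u}{n}.
\]
\end{theorem}

In terms of correlation, the first guarantee reads $\corr_\cD(\overline h)\ge\corr_\cD(h^*)-2\eps_0/\gamma-2\eps$. This is the guarantee of \cite{GS25} after rescaling $\eps$. Since $\corr_{\cD_t}$ can be computed exactly, one can also repeat each call $r$ times and keep the best answer. This replaces $\delta_0$ by $\delta_0^r$ and uses no new examples.

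\subsection{Proof of the main result}
We may assume $\eps_0\le\gamma$, since otherwise there is nothing to prove. We analyze an \emph{idealized} algorithm, in which any answer that violates the inequality of Definition~\ref{def:wl} for $\cD_t$ is replaced by a member of $\cB$ that satisfies it. Such a member exists because $\delta_0<1$. The real and idealized executions coincide with probability at least $1-KT\delta_0$.

For a random variable $X\in[0,1]$ and any real $a$, convexity gives
\begin{equation}\label{eq:mgf}
\E e^{aX}\le\exp\big((e^a-1)\E X\big).
\end{equation}
Hence, if $Y$ is a sum of independent $[0,1]$-valued variables, $\alpha\in(0,1]$ and $r>0$, then each of
\begin{equation}\label{eq:chernoff}
Y\le(1+\alpha)\E Y+r/\alpha,\qquad Y\ge(1-\alpha)\E Y-r/\alpha
\end{equation}
holds with probability at least $1-e^{-r}$.

We first show that the clipped vote fits its bag almost as well as $h^*$ does. Define
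\[
c(x,y)=\frac{\one[h^*(x)\ne y]+\eps_0/(2\gamma)+\lambda\omega/2}{1-2\lambda}\in[0,2],\qquad \mu=\E_\cD\, c .
\]

\begin{lemma}\label{lem:fit}
On every input $z_1,\dots,z_n$, the idealized Algorithm~\ref{alg:inner} returns $f\in\cF$ with $\sum_i\ell_f(z_i)\le\sum_ic(z_i)$.
\end{lemma}
\begin{proof}
Fix an example and drop its index. For $a\in\{0,1\}$, consider the potential $\Psi_a(w)=w-a\ln w$. It is nonnegative. It is also increasing on $[1,\infty)$, so capping a weight at one cannot increase it. Since $|g_t|\le2$ and $e^b\le1+b+b^2$ for $|b|\le1$,
\[
\Psi_a(w_{t+1})-\Psi_a(w_t)\le w_t(e^{\eta g_t}-1)-a\eta g_t\le\eta w_t(g_t+4\eta)-a\eta g_t .
\]
We have $g_t+4\eta=\gamma-yW_t(x)$ and $\Psi_a(w_1)=\omega+a\ln(1/\omega)$. Summing over $t$ and dividing by $\eta T$ gives
\[
a\Big((1-\lambda)\gamma-yv(x)-\frac{\ln(1/\omega)}{\eta T}\Big)\le\frac\omega{\eta T}+\frac1T\sum_tw_t\big(\gamma-yW_t(x)\big).
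\]
Now use $\eta T\ge\ln(e/\omega)/(\lambda\gamma)$ and maximize over $a$ to get
\begin{equation}\label{eq:hinge}
(\rho-yv(x))_+\le\lambda\gamma\omega+\frac1T\sum_tw_t\big(\gamma-yW_t(x)\big).
\end{equation}

Let $\widehat e$ be the fraction of the bag that $h^*$ misclassifies. By construction, $\corr_{\cD_t}(h)=\frac1n\sum_iw_{t,i}y_ih(x_i)$. The weak learning guarantee and $w_{t,i}\le1$ therefore give
\[
\frac1n\sum_iw_{t,i}\big(\gamma-y_iW_t(x_i)\big)\le\frac\gamma n\sum_iw_{t,i}\big(1-y_ih^*(x_i)\big)+\eps_0\le2\gamma\widehat e+\eps_0 .
\]
Average \eqref{eq:hinge} over the bag, and use $\ell_f(x,y)\le(\rho-yv(x))_+/(2\rho)$ to conclude.
\end{proof}

The base class enters the rest of the proof only through the following bound, which does not involve $T$.

\begin{proposition}\label{prop:rad}
There is $\Gamma\le Cd/\gamma^2$ such that, for all $s$, all $z_1,\dots,z_s$, and independent uniform signs $\sigma_i$,
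\begin{equation}\label{eq:rad}
\E_\sigma\sup_{f\in\cF}\sum_{i=1}^s\sigma_i\ell_f(z_i)\le\sqrt{\Gamma s}.
\end{equation}
\end{proposition}
\begin{proof}
The loss $\ell_f(z_i)$ is a $1/(2\rho)$-Lipschitz function of $v(x_i)$. By the contraction principle, the left side is at most $\frac1{2\rho}\E\sup_{v\in\conv(\cB)}\sum_i\sigma_iv(x_i)$. The supremum is unchanged if taken over $\cB$, and its expectation is then at most $C\sqrt{ds}$ (see \cite[Section 3]{BBL} for these facts). Finally, $\rho\ge\gamma/2$.
\end{proof}

For a sequence $Z$ of at least $n$ examples, let $q_Z(z)=\E\,\ell_f(z)$, where $f$ is the output of the idealized Algorithm~\ref{alg:inner} on $n$ examples drawn from $Z$ without replacement. This function does not depend on the order of $Z$. Fix a truncation level $\alpha\in[\lambda,1/100]$, which is used only in the analysis. The next lemma adapts the leave-one-out bounds of \cite{MQZ,HS}.

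\begin{lemma}\label{lem:loo}
Let $Z=(z_1,\dots,z_t)$ with $t\ge2n$, and let $Z^{-i}$ omit $z_i$. Then
\[
\frac1t\sum_{i=1}^t\big(q_{Z^{-i}}(z_i)-\alpha\big)_+\le\overline c_t+\frac\Gamma{\alpha n},\qquad\text{where }\overline c_t=\frac1t\sum_{i=1}^tc(z_i).
\]
\end{lemma}
\begin{proof}
Let $P=\{i:q_{Z^{-i}}(z_i)>\alpha\}$ and $G_f(i)=\one[i\in P]\,\ell_f(z_i)$. Draw distinct indices $I_1,\dots,I_n,J_1,\dots,J_n$ uniformly from $[t]$, and let $\widehat f$ be the output on $z_{I_1},\dots,z_{I_n}$. Given $J_j=i$, this bag is a uniform draw from $Z^{-i}$. Hence $\E\, G_{\widehat f}(J_j)=\frac1t\sum_{i\in P}q_{Z^{-i}}(z_i)$. Since losses are nonnegative, Lemma~\ref{lem:fit} gives $\E\sum_jG_{\widehat f}(I_j)\le n\overline c_t$. Therefore
\[
\frac nt\sum_{i\in P}q_{Z^{-i}}(z_i)-n\overline c_t\le\E\sup_{f\in\cF}\sum_{j=1}^n\big(G_f(J_j)-G_f(I_j)\big).
\]
Swapping $I_j$ with $J_j$ preserves the law of the indices, so we may multiply the $j$th summand by an independent uniform sign. Split the supremum in two, and apply \eqref{eq:rad} to the indices that lie in $P$. This bounds the right side by
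\[
2\,\E\sqrt{\Gamma\,|\{j:I_j\in P\}|}\le2\sqrt{\Gamma n|P|/t}\le\alpha n|P|/t+\Gamma/\alpha .
\]
Rearranging and dividing by $n$ proves the claim.
\end{proof}

We turn this into a high-probability bound using the forward and reverse martingales of \cite{ACSZ}.

\begin{lemma}\label{lem:pop}
With probability at least $1-e^{-u}$ over $Z\sim\cD^{3n}$,
\[
\E_{z\sim\cD}\big(q_Z(z)-\alpha\big)_+\le(1+3\alpha)\mu+\frac{2\Gamma+4u}{\alpha n}.
\]
\end{lemma}
\begin{proof}
Write $q_t=q_{(z_1,\dots,z_t)}$, $R_t=\E_{z\sim\cD}(q_t(z)-\alpha)_+$ and $X_t=(q_{t-1}(z_t)-\alpha)_+$. Let $\kappa=1-e^{-\alpha}$ and $\nu=e^\alpha-1$. All sums over $t$ run from $2n+1$ to $3n$. We claim that each of the following has expectation at most one:
\begin{align*}
M_1&=\exp\Big(\kappa\sum_tR_{t-1}-\alpha\sum_tX_t\Big),\\
M_2&=\exp\Big(\alpha\sum_tX_t-\nu\sum_t\overline c_t-\nu\Gamma/\alpha\Big),\\
M_3&=\exp\Big(\nu\sum_t\overline c_t-(e^\nu-1)n\mu\Big).
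\end{align*}

For $M_1$, we have $\E[X_t\mid z_1,\dots,z_{t-1}]=R_{t-1}$. Reveal the examples in order and apply \eqref{eq:mgf} with $a=-\alpha$.

For $M_2$, let $\cG_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_{3n}$. Then $\cG_t\subseteq\cG_{t-1}$, the variable $X_t$ is $\cG_{t-1}$-measurable, and $\overline c_t$ is $\cG_t$-measurable. Given $\cG_t$, the example $z_t$ is uniform in the multiset. Thus Lemma~\ref{lem:loo} gives $\E[X_t\mid\cG_t]\le\overline c_t+\Gamma/(\alpha n)$. Apply \eqref{eq:mgf} with $a=\alpha$ along this reversed filtration.

For $M_3$, write $\sum_t\overline c_t=\sum_ia_ic(z_i)$, where the $a_i\in[0,1/2]$ are deterministic and sum to $n$. The terms $a_ic(z_i)$ are independent and lie in $[0,1]$, so \eqref{eq:mgf} applies again.

H\"older's inequality now gives $\E(M_1M_2M_3)^{1/3}\le1$, that is,
\[
\E\exp\Big(\frac\kappa3\sum_tR_{t-1}\Big)\le\exp\Big(\frac{(e^\nu-1)n\mu+\nu\Gamma/\alpha}3\Big).
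\]
A uniform bag from a uniform subset of $Z$ is a uniform bag from $Z$. Hence $q_{3n}(z)=\E[q_{t-1}(z)\mid\cG_{3n}]$, and convexity gives $nR_{3n}\le\E[\sum_tR_{t-1}\mid\cG_{3n}]$. By Jensen's inequality, the bound in the last display also holds for $\E\exp(\kappa nR_{3n}/3)$. By Markov's inequality, with probability at least $1-e^{-u}$,
\[
\kappa nR_{3n}\le(e^\nu-1)n\mu+\nu\Gamma/\alpha+3u .
\]
For $\alpha\le1/100$ we have $\kappa\ge\alpha(1-\alpha/2)$, $\nu\le\alpha(1+\alpha)$ and $e^\nu-1\le\alpha(1+2.1\alpha)$. Divide by $\kappa n$ to finish.
\end{proof}

It remains to round a score to a classifier. A threshold guarantee of the following kind appears in \cite{MQZ}. We give a short proof.

\begin{lemma}\label{lem:round}
Let $F:\cX\to[-1,1]$ take finitely many values. Let $\overline h$ minimize the number of mistakes on $n$ fresh examples among the classifiers $h_\theta=\sign(F-\theta)$. With probability at least $1-5e^{-u}$,
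\[
(1-\alpha)\err(\overline h)\le\frac{1+\alpha}{1-6\alpha}\,\E_\cD(\ell_F-3\alpha)_++\frac{3u}{\alpha n}.
\]
\end{lemma}
\begin{proof}
If $\theta$ is uniform on $[-(1-6\alpha),1-6\alpha]$, then $h_\theta$ errs on $z=(x,y)$ with probability at most
\[
\frac{(1-6\alpha-yF(x))_+}{2(1-6\alpha)}=\frac{(\ell_F(z)-3\alpha)_+}{1-6\alpha}.
\]
So some fixed $\theta^*$ has $\err(h_{\theta^*})\le\E_\cD(\ell_F-3\alpha)_+/(1-6\alpha)$. By \eqref{eq:chernoff}, $h_{\theta^*}$ makes at most $(1+\alpha)n\err(h_{\theta^*})+u/\alpha$ mistakes, except with probability $e^{-u}$.

Next, consider a chain of events $A_1\subseteq\dots\subseteq A_r$, and let $N(A)$ count the examples in $A$. We claim that, except with probability $2e^{-u}$,
\begin{equation}\label{eq:chain}
N(A_j)\ge(1-\alpha)n\cD(A_j)-u/\alpha\quad\text{for all }j .
\end{equation}
Suppose first that the number of examples is Poisson with mean $n$. Then $\exp((1-e^{-\alpha})n\cD(A_j)-\alpha N(A_j))$ is a mean-one martingale in $j$. By the maximal inequality, \eqref{eq:chain} fails with probability at most $e^{-u}$. Removing examples cannot repair a failure, and the Poisson variable is at most $n$ with probability at least $1/2$. The claim for exactly $n$ examples follows.

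The error set of $h_\theta$ is the disjoint union of $\{y=1,F<\theta\}$ and $\{y=-1,F\ge\theta\}$. Each of these ranges over a finite chain. Thus, except with probability $4e^{-u}$, every $h_\theta$ makes at least $(1-\alpha)n\err(h_\theta)-2u/\alpha$ mistakes. Comparing $\overline h$ with $h_{\theta^*}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $Z$. For each $z$, the loss $\ell_F(z)=\frac1K\sum_k\ell_{f_k}(z)$ is an average of independent variables with mean $q_Z(z)$. By \eqref{eq:chernoff} with $r=K\alpha^2$, the inequality $\ell_F(z)\le(1+\alpha)q_Z(z)+\alpha$ fails with probability at most $e^{-K\alpha^2}$. Where it holds, $\ell_F(z)-3\alpha\le(1+\alpha)(q_Z(z)-\alpha)$. Apply Markov's inequality to the $\cD$-mass of the points where it fails. Except with probability $e^{-u}$,
\[
\E_\cD(\ell_F-3\alpha)_+\le(1+\alpha)\,\E_\cD(q_Z-\alpha)_++e^{u-K\alpha^2}.
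\]
We combine this with Lemmas~\ref{lem:pop} and~\ref{lem:round}. The multiplicative factors accumulate to at most
\[
\frac{(1+\alpha)^2(1+3\alpha)}{(1-\alpha)(1-2\lambda)(1-6\alpha)}\le\frac1{1-14\alpha}\le1+20\alpha\le1.2 .
\]
Hence, except with probability $7e^{-u}\le\delta$,
\begin{equation}\label{eq:final}
\err(\overline h)\le(1+20\alpha)\Big(L^*+\frac{\eps_0}{2\gamma}+\frac{\lambda\omega}2+\frac{2\Gamma+7u}{\alpha n}+e^{u-K\alpha^2}\Big).
\end{equation}

For the first claim, take
\[
\alpha=\lambda,\qquad n=\Big\lceil\frac{4(2\Gamma+7u)}{\lambda\eps}\Big\rceil,\qquad K=\Big\lceil\frac{u+\ln(4/\eps)}{\lambda^2}\Big\rceil .
\]
Since $L^*\le\omega$, we have $20\lambda L^*\le\eps/5$. The last three terms in \eqref{eq:final} contribute at most $1.2(\eps/200+\eps/4+\eps/4)<4\eps/5$.

For the second claim, replace \eqref{eq:params} by $\lambda=\omega=\min\{1/100,\sqrt\Delta\}$, and take $K=\lceil(u+\ln n)/\lambda^2\rceil$. Use \eqref{eq:final} with $\alpha=\min\{1/100,\sqrt{\Delta/L^*}\}\ge\lambda$, read as $1/100$ if $L^*=0$. Then $\alpha L^*\le\sqrt{L^*\Delta}$ and $\Delta/\alpha\le100\Delta+\sqrt{L^*\Delta}$. Both $\lambda\omega$ and $e^{u-K\alpha^2}\le1/n$ are at most $\Delta$.

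For the running time, each round updates $n$ weights and makes $m_0$ draws, and the threshold is found by sorting.
\end{proof}

\section{Improving oracle efficiency}\label{sec:single}
Bagging multiplies the number of calls by $K$. Omitting it costs only logarithmic factors in the sample size, and only a constant factor when $L$ is constant. In the \emph{single-run algorithm}, we run Algorithm~\ref{alg:inner} once on $n$ examples, and choose a threshold for its output on $n$ further examples.

\begin{theorem}[Main theorem with a single run]\label{thm:single}
Suppose $L^*\le L$, set $\omega,\lambda$ by \eqref{eq:params}, and let $M=d/\gamma^2+u$. There is a choice
\[
n=\cO\Big(\frac M{\eps^2}\min\Big\{1,\ \omega\log^4\frac M\eps\Big\}\Big)
\]
for which the single-run algorithm satisfies $\err(\overline h)\le L^*+\eps_0/\gamma+\eps$ with probability at least $1-\delta-T\delta_0$. It draws $2n$ labeled examples and no unlabeled ones. Its number of calls is
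\[
T=\cO\Big(\frac{\omega^2\log(e/\omega)}{\gamma^2\eps^2}\Big)\le\cO\Big(\frac1{\gamma^2\eps^2}\Big).
\]
\end{theorem}

For $L=1$, this is the main theorem of \cite{GS25} with the unlabeled sample removed. For small $L$, it also saves calls and labeled examples. The proof is in Appendix~\ref{app:single}.

\section{Matching lower bounds}\label{sec:lower}

\subsection{Calls to the weak learner}
A \emph{black-box booster} is told the domain and all numerical parameters, including an upper bound $d$ on $\VC(\cB)$. It is not told $\cH$ or $\cB$. Its number of labeled examples may be any function of the numerical parameters, but may not depend on the domain. It may submit arbitrary samples to the weak learner, evaluate the answers everywhere, compute without limit, and output any classifier. It may even know the marginal of $\cD$ on $\cX$, so unlabeled data are free.

\begin{theorem}\label{thm:calls}
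There are universal constants $c_0,C>0$ such that the following hold for all $\gamma\in(0,1/2]$ and $\eps_0,\delta_0\in(0,1)$. In both parts, the instance has $\VC(\cB)\le d$ and a $\gamma$-agnostic weak learner with $m_0=\cO((d+\log(1/\delta_0))/\eps_0^2)$.
\begin{enumerate}
\item[(a)] Let $0<\eps\le1/3000$, $L\in[0,1]$, $Q=\lfloor c_0\,\omega^2\ln(e/\omega)/(\gamma\eps)^2\rfloor$ and $d\ge C(Q+1)\ln(Q+2)/\eps_0^2$. For every black-box booster making at most $Q$ calls, there is an instance with $L^*\le L$ on which its error exceeds $L^*+\eps$ with probability at least $1/2$.
\item[(b)] Let $\eps_0\le\gamma$ and $d\ge C/\eps_0^2$. For every black-box booster making at most $\exp(c_0\eps_0^2d)$ calls, there is an instance on which its error exceeds $L^*+\eps_0/(40\gamma)$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Part (a) allows arbitrarily small $\eps_0$. It shows that the number of calls in Theorem~\ref{thm:single} is optimal among bounds that do not depend on $d$. Some largeness of $d$ is needed, since simple base classes can be boosted in fewer rounds \cite{AGHM}. Part (b) shows that a term of order $\eps_0/\gamma$ cannot be removed from the guarantee of a polynomial-time black-box booster. Gavinsky \cite{gavinsky} proved a related limitation in the model of \cite{BLM}. Both parts are proved in Appendix~\ref{app:calls}.

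\subsection{Labeled examples}
Following \cite{AGHM}, say that $\cB$ \emph{$\gamma$-interpolates} a finite set if, for every labeling of the set and every distribution on it, some member of $\cB$ has correlation at least $\gamma$ with the labeling. Let $\VC_\gamma(\cB)$ be the largest size of such a set.

\begin{theorem}\label{thm:samples}
Let $2\le\VC_\gamma(\cB)<\infty$. Restrict the domain to a largest $\gamma$-interpolated set, and let $\cH$ consist of all its labelings. Then empirical risk minimization over $\cB$ is a $\gamma$-agnostic weak learner for $\cH$, for every $\eps_0,\delta_0$ and a suitable $m_0$.

Let $L\in[0,1/4]$, $\eps\le1/64$ and $\delta\le1/16$. Suppose a learner has error at most $L^*+\eps$ with probability at least $1-\delta$ whenever $L^*=L$. Then, even with unlimited unlabeled data and calls, its number of labeled examples is
\[
\Omega\Big(\frac{L+\eps}{\eps^2}\Big(\VC_\gamma(\cB)+\log\frac1\delta\Big)\Big).
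\]
\end{theorem}

For every $d\ge C\log(2/\gamma)$, there is a class with $\VC(\cB)\le d$ and $\VC_\gamma(\cB)=\Omega(d/\gamma^2)$ \cite{CLZ}. In this range, the sample size of Theorem~\ref{thm:main} is therefore optimal up to a constant. Theorem~\ref{thm:samples} is proved in Appendix~\ref{app:samples}.

\section{Applications}\label{sec:apps}
For the base classes commonly used in boosting, $\VC_\gamma(\cB)$ can be far smaller than $d/\gamma^2$. Our algorithm benefits from this.

\begin{theorem}\label{thm:simple}
If $\cB$ is closed under negation, then Theorem~\ref{thm:main} holds with $d/\gamma^2$ replaced by
\[
\Gamma_\gamma(\cB)=\Big(\frac1\gamma\int_0^\gamma\sqrt{\VC_t(\cB)}\,dt\Big)^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:simple}. We record two consequences.

\paragraph{Decision stumps.} For stumps in $\mathbb R^r$, it is shown in \cite{CLZ} that $\VC_t=\cO(\sqrt r\log(2r/t)/t)$, and that $\VC_\gamma=\Omega(\sqrt r/\gamma)$ when $r\le1/\gamma^2$. Polynomial-time agnostic boosting of stumps therefore needs only
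\[
\cO\Big(\frac{\omega}{\eps^2}\Big(\frac{\sqrt r}\gamma\log\frac{2r}\gamma+\log\frac1\delta\Big)\Big)
\]
examples. By Theorem~\ref{thm:samples}, this is optimal up to the factor $\log(2r/\gamma)$ when $r\le1/\gamma^2$.

\paragraph{Classes of fixed VC dimension.} Every class satisfies $\VC_t(\cB)=\cO_d(t^{-2d/(d+1)})$ \cite{AGHM}. Hence $\Gamma_\gamma(\cB)=\cO_d(\gamma^{-2d/(d+1)})$. For each fixed base class, our sample complexity is thus subquadratic in $1/\gamma$.

\section{Conclusion}
Agnostic boosting attains its optimal sample complexity in polynomial time, at every noise level and without unlabeled data. We have also determined its optimal number of calls. For constant $L$, one algorithm meets both bounds. For small $L$, the call-optimal algorithm loses logarithmic factors in samples, and the sample-optimal algorithm loses a factor $K$ in calls. We leave open whether both bounds can be met at once in that regime.

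\appendix
\section*{Appendix}
{\bf Map of the appendix.} Appendix~\ref{app:single} analyzes the single-run algorithm. Appendices~\ref{app:calls} and~\ref{app:samples} prove the lower bounds on calls and on examples. Appendix~\ref{app:simple} treats simple base classes.

\section{Improving oracle efficiency}\label{app:single}
Write $\widehat\E$ for the average over $n\ge3$ independent examples $z_1,\dots,z_n$. We need a uniform bound on the truncated loss. Its proof uses the sampling argument of \cite{SFBL} and chaining with sup-norm covers, as in \cite{SST}.

\begin{lemma}\label{lem:uniform}
With probability at least $1-4e^{-u}$, every $f\in\cF$ satisfies
\[
(1-\lambda)\,\E_\cD(\ell_f-\lambda)_+\le\widehat\E\ell_f+C\,\frac{d\gamma^{-2}\ln^4n+u}{\lambda n}.
\]
\end{lemma}
\begin{proof}
Let $\phi_f=(\ell_f-\lambda)_+$, and draw an independent ghost sample $z'_1,\dots,z'_n$. For each fixed $f$, \eqref{eq:chernoff} gives $\sum_i\phi_f(z'_i)\ge(1-\lambda)n\E_\cD\phi_f-1/\lambda$ with probability at least $1/2$. We apply this to a function that violates the lemma, if there is one. It then suffices to show that, except with probability $2e^{-u}$,
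\begin{equation}\label{eq:ghost}
\sum_i\phi_f(z'_i)\le\sum_i\ell_f(z_i)+C(d\gamma^{-2}\ln^4n+u)/\lambda\quad\text{for all }f\in\cF .
\end{equation}

Condition on the unordered pairs $\{z_i,z'_i\}$, so that only independent fair swaps remain. Let $r\in(0,1]$. By Hoeffding's inequality, every $v\in\conv(\cB)$ is within $\rho r$, at all $2n$ points, of an average of $\cO(\ln n/(\rho r)^2)$ members of $\cB$. By Sauer's lemma, $\cB$ has at most $(2n+1)^d$ patterns on these points. So the losses $\ell_f$ have a sup-norm $r$-cover $\mathcal C_r$ on these points with
\[
\ln|\mathcal C_r|\le V/r^2,\qquad V=Cd\gamma^{-2}\ln^2n .
\]
Let $s_f$ be the number of the $2n$ points at which $\ell_f>\lambda$.

\emph{Step 1: bounding $s_f$.} Let $\ell'\in\mathcal C_{\lambda/4}$ approximate $\ell_f$, and put $U=\{\ell'>3\lambda/4\}$. Then $\{\ell_f>\lambda\}\subseteq U\subseteq\{\ell_f>\lambda/2\}$. Let $b=16V/\lambda^2+u$. By Hoeffding's inequality and a union bound, except with probability $e^{-u}$, every such $U$ contains at least $|U|/2-\sqrt{|U|b/2}\ge|U|/4-b/2$ of the points $z_i$. At each of them, $\ell_f-\phi_f\ge\lambda/2$. Thus
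\begin{equation}\label{eq:offset}
\sum_i\phi_f(z_i)+\lambda s_f/8\le\sum_i\ell_f(z_i)+\lambda b/4 .
\end{equation}

\emph{Step 2: chaining from below.} Let $J=\lceil\log_2n\rceil+1$ and $\phi^0=0$. For $j\in[J]$, let $\ell^j\in\mathcal C_{2^{-j}}$ approximate $\ell_f$, and put $\phi^j=(\ell^j-\lambda-2^{-j})_+$. Then $0\le\phi^j\le\phi_f\le\phi^j+2^{1-j}$. In particular, $\phi^j$ vanishes wherever $\phi_f$ does. Hence the increment $\psi=\phi^j-\phi^{j-1}$ satisfies $\|\psi\|_2\le2^{2-j}\sqrt{s_f}$.

There are at most $\exp(2V4^j)$ possible increments at level $j$. By Hoeffding's inequality and a union bound, except with probability $e^{-u}$, all increments at all levels satisfy
\[
\sum_i\big(\psi(z'_i)-\psi(z_i)\big)\le2\|\psi\|_2\sqrt{2V4^j+j+u}.
\]
Summing over $j$, and using $n2^{1-J}\le1$, we get
\[
\sum_i\phi_f(z'_i)-\sum_i\phi_f(z_i)\le1+C\sqrt{s_f(J^2V+u)}\le\lambda s_f/8+C(J^2V+u)/\lambda .
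\]
Adding \eqref{eq:offset} gives \eqref{eq:ghost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
As before, assume $\eps_0\le\gamma$ and pass to the idealized algorithm, at a cost of $T\delta_0$ in probability. By Lemma~\ref{lem:fit}, and \eqref{eq:chernoff} applied to $c/2$, its output satisfies $\widehat\E\ell_f\le(1+\lambda)\mu+2u/(\lambda n)$ except with probability $e^{-u}$.

Let $\zeta$ be the smaller of
\[
\zeta_1=2\sqrt{\Gamma/n}+\sqrt{2u/n},\qquad \zeta_2=C\,\frac{d\gamma^{-2}\ln^4n+u}{\lambda n}.
\]
Except with probability $4e^{-u}$, we have $(1-\lambda)\E_\cD(\ell_f-3\lambda)_+\le\widehat\E\ell_f+\zeta$. For $\zeta_2$, this follows from Lemma~\ref{lem:uniform}. For $\zeta_1$, it follows from \eqref{eq:rad} and the standard Rademacher bound $\sup_{f\in\cF}(\E_\cD\ell_f-\widehat\E\ell_f)\le\zeta_1$, which fails with probability at most $e^{-u}$ \cite{BBL}.

Now apply Lemma~\ref{lem:round} with $F=f$ and $\alpha=\lambda$. Except with total probability $10e^{-u}=\delta$,
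\[
\err(\overline h)\le(1+20\lambda)\Big(L^*+\frac{\eps_0}{2\gamma}+\frac{\lambda\omega}2+\frac{5u}{\lambda n}+\zeta\Big).
\]
For the stated $n$, with a large enough constant, each of the last two terms is at most $\eps/4$. The calculation following \eqref{eq:final} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:calls}}\label{app:calls}
We build a random instance. The use of noisy copies of the labels as weak hypotheses comes from \cite{freund}, and a weak learner that returns the first adequate hypothesis on a list appears in \cite{KL}.

Let $\cX=[N]$ carry the uniform distribution. The booster's sample size does not depend on $N$, and we let $N\to\infty$ with everything else fixed. Let $p,\beta\in(0,1]$ be parameters. Independently for each $x$, set $y(x)=-1$ with probability $p$, and $y(x)=1$ otherwise. If $y(x)=-1$, set $h^*(x)=-1$ with probability $\beta$. In all other cases, set $h^*(x)=1$. Let $\cD$ be the law of $(x,y(x))$, and let $\cH=\{h^*\}$. Then $L^*\to p-p\beta$ in probability.

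Represent a sample $(x_i,y_i)_{i\le m_0}$ submitted to the weak learner by the vector $v(x)=\frac1{m_0}\sum_{i:x_i=x}y_i$. The empirical correlation of $h$ is $\ip vh$, and $\|v\|_1\le1$. Given an integer $k$, call $x$ \emph{heavy} if $|v(x)|>1/k$. There are at most $k$ heavy points. Let $v^\circ$ be $v$ with its heavy coordinates set to zero, so that $\|v^\circ\|_2^2\le1/k$. For a classifier $b$, let $b^v$ equal $\sign v$ on the heavy points and $b$ elsewhere.

Call $b$ \emph{adequate} for $v$ if $\ip{v^\circ}{b-\gamma h^*}\ge-\eps_0/2$. In that case, $W=b^v$ satisfies
\begin{equation}\label{eq:valid}
\ip vW\ge\gamma\ip v{h^*}-\eps_0/2 .
\end{equation}
The better of $\pm h^*$ always satisfies \eqref{eq:valid}, and we call it the \emph{fallback}.

In both parts, the weak learner returns either the fallback or $b^v$ for an adequate $b$ from a list of $r$ classifiers. Let $\cB$ contain all functions that differ in at most $k$ points from $h^*$, from $-h^*$, or from a member of the list. If $\cB$ shatters $s$ points, then $2^s\le(r+2)\sum_{j\le k}\binom sj$. Hence $\VC(\cB)=\cO(k+\log(r+2))$. When this is at most $d$, the stated $m_0$ ensures that all empirical correlations over $\cB$ are accurate to within $\eps_0/4$ with probability $1-\delta_0$, under any input distribution. By \eqref{eq:valid}, Definition~\ref{def:wl} then holds for \emph{every} realization of the instance.

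\subsection{Proof of part (a)}
Replacing $L$ by $\min\{L,1/3000\}$ changes $\omega^2\ln(e/\omega)$ by at most a constant factor, so assume $L\le1/3000$. Set $p=L/2+4\eps\le1/576$ and $\beta=4\eps/p$. For small enough $c_0$,
\[
Q\le\frac{\ln(1/p)}{12\gamma^2\beta^2}.
\]

\paragraph{The list.} We generate $b_1(x),\dots,b_Q(x)$ independently across $x$, and suppress $x$ from the notation. Let $P_+$ and $P_-$ be the laws on $\{\pm1\}$ with means $\gamma$ and $\gamma(1-2\beta)$. Thus $P_y$ has mean $\gamma\E[h^*\mid y]$. Define
\[
\Lambda_t=\prod_{j\le t}\frac{P_-(b_j)}{P_+(b_j)},\qquad \tau=\min\{t:\Lambda_t\ge1/(6p)\},
\]
with $\tau=\infty$ if there is no such $t\le Q$. While $t\le\tau$, draw $b_t$ afresh from $P_y$. For $t>\tau$, draw it afresh with mean $\gamma h^*$. This construction has three properties.

First,
\begin{equation}\label{eq:centered}
\E[\,b_t-\gamma h^*\mid y,b_1,\dots,b_{t-1}]=0 .
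\end{equation}
Indeed, the history determines whether $t\le\tau$. If so, its likelihood given $y$ does not depend on $h^*$, and both terms have mean $\gamma\E[h^*\mid y]$. If not, \eqref{eq:centered} follows by conditioning further on $h^*$.

Second, $\Pr[\tau\le Q\mid y=-1]\le1/4$. To see this, note that under independent draws from $P_-$, each factor of $\Lambda_t$ has mean $1+4\gamma^2\beta^2/(1-\gamma^2)$, which lies between $1$ and $e^{6\gamma^2\beta^2}$. Doob's inequality for submartingales bounds the probability by $6pe^{6Q\gamma^2\beta^2}\le6\sqrt p\le1/4$.

Third, every rule that predicts $y$ from $b_1,\dots,b_Q$ errs with probability at least $p-\eps$. Let $\xi$ consist of the path $\pi=(b_1,\dots,b_{\min\{\tau,Q\}})$, together with $h^*$ if $\tau\le Q$. Given $\xi$, the remaining $b_t$ are independent of $y$, so it suffices to consider rules that see $\xi$. Each factor of $\Lambda_t$ is at most $3$, and hence $\Lambda_{\min\{\tau,Q\}}\le1/(2p)$. For any value of $\xi$ that does not reveal $h^*=-1$,
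\[
\Pr[\xi,\,y=-1]\le pP_-(\pi)\le\tfrac12P_+(\pi)\le(1-p)P_+(\pi)=\Pr[\xi,\,y=1],
\]
where $P_\pm(\pi)$ denote product probabilities. The optimal rule therefore predicts $1$ unless $h^*=-1$ is revealed. Its error is $p-p\beta\Pr[\tau\le Q\mid y=-1]\ge p-\eps$.

\paragraph{The weak learner.} Let $k=\lceil32\ln(10(Q+1)!)/\eps_0^2\rceil$. The assumption on $d$ gives $\VC(\cB)\le d$. On input $v$, the weak learner returns $b_j^v$ for the least $j$ such that $b_j$ is adequate. If there is none, it returns the fallback.

\paragraph{The fallback is unlikely to be used.} Condition on the booster's coins, give it all of its examples in advance, and assume that it makes exactly $Q$ calls. For each of the $Q!$ sequences $(j_1,\dots,j_Q)$ with $j_t\le t$, consider the \emph{simulated run} in which the $t$th query $v_t$ is answered by $b_{j_t}^{v_t}$. In a fixed simulated run, $v_t$ is determined by the examples and $b_1,\dots,b_{t-1}$.

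Condition on these and on $y$. The variables $b_t(x)-\gamma h^*(x)$ are then independent across $x$, lie in $[-2,2]$, and are centered by \eqref{eq:centered}. By Hoeffding's inequality, $b_t$ is inadequate for $v_t$ with probability at most $e^{-k\eps_0^2/32}$. By a union bound, with probability at least $9/10$, $b_t$ is adequate for $v_t$ at every step of every simulated run. On this event, induction on $t$ shows that the real run is one of the simulated runs.

\paragraph{Every simulated run fails.} The output of a fixed simulated run is determined by the examples and $b_1,\dots,b_Q$. Given these, the labels at unsampled points are independent. Each is mispredicted with probability at least the posterior Bayes error given $b_1(x),\dots,b_Q(x)$. These Bayes errors are independent and identically distributed across $x$, with mean at least $p-\eps$.

The sampled points form a vanishing fraction of the domain. By Hoeffding's inequality, with probability $1-o(1)$, all $Q!$ outputs therefore have error at least $p-2\eps$. Also with probability $1-o(1)$, we have $L^*<p-3\eps$ and $L^*\le L$, because $p-p\beta=p-4\eps=L/2$. (If $L=0$, then $\beta=1$ and $L^*=0$ always.)

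For large $N$, with probability at least $1/2$, the instance has $L^*\le L$ and the booster's error exceeds $L^*+\eps$. Averaging gives a fixed instance with the required property.\qed

\subsection{Proof of part (b)}
Take $p=1/4$ and $\beta=\eps_0/(8\gamma)$. The list consists of the two constant classifiers, and $k=\Theta(d)$ is chosen so that $\VC(\cB)\le d$. On input $v$, let $b$ be the constant $\sign\ip{v^\circ}{\one}$. The weak learner returns $b^v$ if $b$ is adequate, and the fallback otherwise.

Consider the single simulated run in which every answer is $b^v$. It depends only on the booster's coins and examples, so it is independent of $h^*$ given $y$. For each of its queries,
\[
\ip{v^\circ}{b-\gamma h^*}\ge\gamma\ip{v^\circ}{\one-h^*}.
\]
Given $y$ and the query, the right side has mean at least $-2\gamma\beta=-\eps_0/4$. It is a sum of independent terms whose ranges have length at most $2|v^\circ(x)|$. By Hoeffding's inequality, it falls below $-\eps_0/2$ with probability at most $e^{-k\eps_0^2/32}$. For suitable $c_0$ and $C$, a union bound over the calls shows that the real run equals the simulated run with probability at least $9/10$.

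The simulated output is independent of the unsampled labels. With probability $1-o(1)$, its error is therefore at least $p-o(1)$, while $L^*=p-\eps_0/(32\gamma)+o(1)$. Averaging over the instance finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}
For a distribution $\cD'$ on the restricted domain, let $v(x)=\E_{(x',y)\sim\cD'}[y\one[x'=x]]$. The best correlation in $\cH$ is $\|v\|_1$. If $v\ne0$, apply interpolation to the labeling $\sign v$ and the distribution $|v|/\|v\|_1$. This yields $b\in\cB$ with $\ip vb\ge\gamma\|v\|_1$, an inequality that is trivial for $v=0$. Uniform convergence over $\cB$ proves the first claim. This weak learner is a fixed procedure, so calling it reveals nothing about $\cD$.

The rest is the usual hypercube argument \cite{DGL}. Let $1\le k<\VC_\gamma(\cB)$, $p=2L+16\eps\le3/4$ and $\beta=16\eps/p$. For $\sigma\in\{\pm1\}^k$, define $\cD_\sigma$ as follows. One point has mass $1-p$ and label $1$. Each of $k$ other points has mass $p/k$, and the $j$th has label $\sigma_j$ with probability $(1+\beta)/2$. Then $L^*=L$, and the marginal does not depend on $\sigma$.

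If the output disagrees with a fraction $\varphi$ of the signs $\sigma_j$, its excess error is at least $16\eps\varphi$. A successful learner thus has $\E\varphi\le1/16+\delta\le1/8$. When $k=1$, it has $\E\varphi\le\delta$.

If two sign vectors differ in one coordinate, their distributions have Hellinger affinity
\[
A=1-\frac pk\big(1-\sqrt{1-\beta^2}\big)\ge1-\frac{p\beta^2}k\ge e^{-2p\beta^2/k}.
\]
By Le Cam's inequality, any test between them from $n$ examples has average error at least $A^{2n}/4$. For uniform $\sigma$, this gives $\E\varphi\ge\frac14e^{-4np\beta^2/k}$. Taking $k=\VC_\gamma(\cB)-1$ and then $k=1$, we obtain
\[
n\ge\frac p{1024\,\eps^2}\max\Big\{(\VC_\gamma(\cB)-1)\ln2,\ \ln\frac1{4\delta}\Big\},
\]
as required.\qed

\section{Proof of Theorem~\ref{thm:simple}}\label{app:simple}
It suffices to prove \eqref{eq:rad} with $\Gamma=C\,\Gamma_\gamma(\cB)$. Say that $\cF$ \emph{$t$-shatters} $x_1,\dots,x_k$ if there are levels $a_i$ such that, for every $\sigma\in\{\pm1\}^k$, some $f_\sigma\in\cF$ has $f_\sigma(x_i)\ge a_i+t$ when $\sigma_i=1$, and $f_\sigma(x_i)\le a_i$ otherwise. Let $\mathrm{fat}(t)$ be the largest such $k$. Rudelson and Vershynin \cite{RV} showed that the uniform entropy integral of a class is bounded by a constant times $\int_0^\infty\sqrt{\mathrm{fat}(t)}\,dt$. With Dudley's inequality, this gives
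\[
\E_\sigma\sup_{f\in\cF}\sum_{i=1}^s\sigma_if(x_i)\le C\sqrt s\int_0^\infty\sqrt{\mathrm{fat}(t)}\,dt .
\]
The left side is twice the left side of \eqref{eq:rad}, and $\mathrm{fat}(t)=0$ for $t>2$.

Suppose the functions $f_\sigma=\clip(v_\sigma/\rho)$ witness $t$-shattering. Then $-1\le a_i<a_i+t\le1$, so the same inequalities hold for $v_\sigma/\rho$ without clipping. Since $\cB$ is closed under negation, $(v_\sigma-v_{-\sigma})/2$ lies in $\conv(\cB)$. This vote has margin at least $\rho t/2$ on the labeling $\sigma$ at every $x_i$. By averaging, $\cB$ interpolates the set with edge $\rho t/2$. Hence $\mathrm{fat}(t)\le\VC_{\rho t/2}(\cB)$, and
\[
\int_0^2\sqrt{\mathrm{fat}(t)}\,dt\le\frac2\rho\int_0^\rho\sqrt{\VC_t(\cB)}\,dt\le4\sqrt{\Gamma_\gamma(\cB)} .
\]
This proves the theorem.\qed

\end{document}
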